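# Exact Conditions for the Strong Universal Consistency of Incremental Iterative Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the incremental gradient method for least squares is strongly universally consistent. Suppose that $t_n$ epochs are run on $n$ points with step-size $\gamma_n/n$. The risk converges almost surely, for every distribution with bounded data, if $\gamma_nt_n\to\infty$, $\gamma_nt_n=O(n)$ and $\gamma_n^3t_n=O(n^2)$. The first two conditions are always necessary. The third is necessary whenever the parameters change by bounded factors as $n$ doubles. The iterates converge, for every such distribution admitting a minimizer, if and only if $\gamma_nt_n\to\infty$ and $\gamma_nt_n=O(\sqrt n)$. For fixed $\gamma$, this replaces the sufficient condition $t_n^3\log n/n\to0$ of Rosasco and Villa by the exact thresholds $O(n)$ and $O(\sqrt n)$.

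## 1 Introduction

When a learning algorithm has no penalty term, its step-size and running time decide whether it generalizes. The most basic requirement on these parameters is strong universal consistency: the risk should converge almost surely to its infimum, whatever the distribution. Early stopping is known to achieve this for batch gradient descent [13], and the step-size plays a similar role for online methods [14].

Rosasco and Villa [11] studied the method that cycles repeatedly through the data. With step-size $\gamma/n$ and $\gamma$ fixed, their Theorem 3.1 gives almost sure convergence of the risk and of the iterates when $t_n\to\infty$ and $t_n^3\log n/n\to0$. Later work obtained optimal rates under source conditions for sampling with replacement [5, 9] and for spectral algorithms [6]. The cyclic order is described as harder in [5] and is left open in [9].

In this paper we turn the consistency theorem of [11] into a characterization, under the same assumption on the data and for every step-size up to $1/\kappa$, where $\kappa$ bounds the squared norm of the inputs. One of the resulting conditions is specific to incremental methods. It expresses that a single rare point, visited last, must not spoil the solution.

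Section 2 describes the setting. Section 3 states and discusses the results and outlines the argument. The proofs are in Appendix A.

**Notation.** We write $\|\cdot\|$ for Hilbert, Euclidean and operator norms, $\|U\|_q=(\mathbb E\|U\|^q)^{1/q}$, and $a_+=\max\{a,0\}$. Spaces are complexified when needed, with inner products linear in the first argument. The positive constants $c,C$ may change from line to line.

## 2 Setting and Assumptions

Let $\mathcal H$ be a separable, infinite dimensional Hilbert space. Let $(x_i,y_i)_{i\ge1}$ be independent with law $\rho$ on $\mathcal H\times\mathbb R$. The training set of size $n$ consists of the first $n$ pairs, and the risk is
$$\mathcal E(w)=\int(\langle w,x\rangle-y)^2\,d\rho .$$

**Assumption 1.** Almost surely $\|x\|^2\le\kappa$ and $|y|\le M$.

Define $S:\mathcal H\to L^2(\rho)$ by $Sw=\langle w,x\rangle$, and put $T=S^*S$ and $L=SS^*$. Let $g$ be the projection of $y$ on the closure of the range of $S$, and let $h=y-g$. Then $S^*h=0$ and
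$$\mathcal E(w)-\inf\mathcal E=\|Sw-g\|^2 .$$
When $\mathcal E$ has minimizers, $w^\dagger$ denotes the one of least norm.

### 2.1 The incremental iteration

A *schedule* is a deterministic sequence $(\gamma_n,t_n)$ with $\gamma_n\in\,]0,n/\kappa]$ and $t_n$ a positive integer. Starting from $w=0$, each epoch performs
$$w\leftarrow w-\frac{\gamma_n}{n}(\langle w,x_i\rangle-y_i)x_i,\qquad i=1,\dots,n .$$
We denote by $\hat w_n$ the result of $t_n$ epochs.

A schedule is *regular* if $\gamma_m/\gamma_n$ and $t_m/t_n$ stay between two positive constants for $n\le m\le2n$. Products of powers of $n$ and of $\log n$ are regular.

## 3 Early stopping: necessary and sufficient conditions

Consider the conditions
$$\text{(C1)}\ \ \gamma_nt_n\to\infty,\qquad \text{(C2)}\ \ \gamma_nt_n=O(n),\qquad \text{(C3)}\ \ \gamma_n^3t_n=O(n^2).$$

**Theorem 3.1.**

1. *If (C1)–(C3) hold, then for every $\rho$ satisfying Assumption 1,*
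$$\mathcal E(\hat w_n)\to\inf\mathcal E\quad\text{almost surely}.$$
*Conversely, a schedule with this property satisfies (C1) and (C2). If it is regular, it also satisfies (C3).*

2. *We have $\|\hat w_n-w^\dagger\|\to0$ almost surely, for every $\rho$ satisfying Assumption 1 and admitting a minimizer, if and only if*
$$\gamma_nt_n\to\infty\quad\text{and}\quad\gamma_nt_n=O(\sqrt n).$$

**Remark 3.2 (Fixed step-size and single pass).** For fixed $\gamma$, (C2) implies (C3), so no regularity is needed. Assuming (C1), the comparison with [11, Theorem 3.1 and Remark 3.2] is as follows.

| | Sufficient in [11] | Necessary and sufficient |
|---|---|---|
| Risk, $\gamma$ fixed | $t_n=o((n/\log n)^{1/3})$ | $t_n=O(n)$ |
| Iterates, $\gamma$ fixed | $t_n=o((n/\log n)^{1/3})$ | $t_n=O(\sqrt n)$ |
| Risk, one pass, $\gamma_n=n^\alpha/\kappa$ | $\alpha<1/4$ | $\alpha\le2/3$ |

The analysis also sharpens the almost sure rate of the iterates. Combined with the Borel–Cantelli lemma, [11, Theorem 3.3] gives $O(n^{-(r-1/2)/(2r+1)}\log n)$.

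**Theorem 3.3 (Almost sure rate in $\mathcal H$).** *Let Assumption 1 hold, and let $g$ be in the range of $L^r$ with $r>1/2$. Fix $\gamma\in\,]0,1/\kappa]$ and take $t_n=\lceil n^{1/(2r+1)}\rceil$. Then almost surely*
$$\|\hat w_n-w^\dagger\|=o\big(n^{-(r-1/2)/(2r+1)}\big).$$

### 3.1 Discussion

Condition (C1) removes the bias, and (C2) prevents overfitting. To understand (C3), note that without a source condition $\|\hat w_n\|$ can be almost as large as $\sqrt{\gamma_nt_n}$. A rare point can have a residual of that size. When it first enters the sample it is visited last, and it moves the solution by almost $(\gamma_n/n)\sqrt{\gamma_nt_n}$. Condition (C3) says that this quantity is bounded.

The closest results we know concern other algorithms.

- Lin and Rosasco [5] allow $n^{1-\epsilon}$ passes for batch gradient descent and for sampling with replacement, under a source condition.
- Lin, Rudi, Rosasco and Cevher [6] treat spectral algorithms down to regularization $1/n$. Their almost sure statements use a Hölder source condition, which absorbs logarithmic factors, and lose $n^\epsilon$ in the rate.
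- Mourtada and Rosasco [8] analyze ridge regression at regularization of order $1/n$ without logarithmic loss, in expectation and for a well specified model.

For an arbitrary distribution the error may decay arbitrarily slowly. Hence no logarithmic factor can be lost at the endpoints of (C2) and (C3), and this is the main difficulty. Our results are asymptotic, and we do not address finite sample bounds for the risk.

### 3.2 Elements of the proof

Write
$$\eta=\gamma_n/n,\qquad t=t_n,\qquad \tau=\gamma_nt_n,\qquad s=\eta t=\tau/n .$$
The three conditions read $\tau\to\infty$, $s=O(1)$ and $\eta^2\tau=O(1)$. The last one forces $\eta=O(n^{-1/3})$.

**STEP 1 (Proposition A.1).** Control the Tikhonov estimator almost surely, uniformly over a complex regularization parameter.

**STEP 2 (Lemma A.6).** Deduce the consistency of the empirical gradient flow.

**STEP 3 (Proposition A.7).** For $\eta\le n^{-7/20}$, compare the incremental iteration with this flow, by a Fourier expansion in the position within an epoch.

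**STEP 4 (Proposition A.9).** For $\eta>n^{-7/20}$ there are few epochs. Decouple the last points of the sample from the earlier epochs.

**STEP 5.** Prove the statements on the iterates.

**STEP 6.** Construct the counterexamples.

Several ingredients are borrowed. The use of leave-one-out identities with exchangeability follows [15, 8]. The reference estimator in STEP 1 reflects the self-induced regularization studied in [4]. The expansion in Lemma A.8 is of the type used in [1]. Reverse martingales for symmetric statistics, spanning tree bounds from cluster expansions, decoupling by a random partition, and the Floquet expansion of periodic systems are classical devices.

## Appendix A. Proofs

### A.1 Preliminary results

By rescaling we take $\kappa=M=1$. Throughout, $n$ is large.

We write $U\prec a_n$ if $\|U\|_q\le C_{q,\theta}n^\theta a_n$ for all $q\ge2$ and $\theta>0$. This relation is preserved by sums, products, and maxima of polynomially many terms. If $U\prec n^{-a}$ with $a>0$, then $\sum_n\mathbb P(\|U\|>\epsilon)<\infty$ for every $\epsilon>0$.

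We use four published results.

**(P1)** [10, Theorem 4.1]. For martingale differences $\chi_i$ in a Hilbert space and $q\ge2$,
$$\Big\|\sum\chi_i\Big\|_q\le Cq\Big(\Big\|\big(\sum\mathbb E_{i-1}\|\chi_i\|^2\big)^{1/2}\Big\|_q+\big\|\max\|\chi_i\|\big\|_q\Big).$$
Applied to orthogonal vectors with random signs, this gives, for independent scalars $|a_i|\le b$,
$$\Big\|\big(\sum|a_i|^2\big)^{1/2}\Big\|_q\le Cq\Big(\big(\sum\mathbb E|a_i|^2\big)^{1/2}+b\Big).$$

**(P2)** [2]. Let $Z=\|\sum\chi_i\|$, where the $\chi_i$ are independent, centered, and bounded in norm by $b$. Put $\sigma^2=\sup_{\|f\|\le1}\sum\mathbb E|\langle\chi_i,f\rangle|^2$. Then
$$\mathbb P(Z\ge\mathbb EZ+u)\le\exp\Big(-\frac{u}{2b}\log\Big(1+\frac{bu}{\sigma^2+2b\,\mathbb EZ}\Big)\Big).$$
For fixed $a>0$, this has two consequences.

- **(a)** If $b=O(1)$, $\mathbb EZ^2=o(n)$ and $\sigma^2=O(n^{1-a})$, then $Z=o(\sqrt n)$ almost surely.
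- **(b)** For every $\epsilon>0$ there is $b_0>0$ such that $b\le b_0$ and $\mathbb EZ^2\le n^{-a}$ imply $\mathbb P(Z>\epsilon)\le n^{-2}$.

**(P3)** The matrix Bernstein inequality [12]. For independent centered matrices $Y_i$ of size polynomial in $n$, with $\|Y_i\|\le b$,
$$\Big\|\sum Y_i\Big\|\prec\Big\|\sum\mathbb EY_iY_i^*\Big\|^{1/2}+\Big\|\sum\mathbb EY_i^*Y_i\Big\|^{1/2}+b .$$
Its Hilbert space version [7] has the standard consequence that, with probability at least $1-n^{-2}$,
$$nT\preceq2\sum_{i\le n}x_i\otimes x_i+C\log n. \tag{1}$$

**(P4)** [3]. If $F$ is rational with no pole on the numerical range of a matrix $B$, then $\|F(B)\|$ is at most an absolute constant times the supremum of $|F|$ on that range.

Let $Xw=(\langle w,x_i\rangle)_{i\le n}$, $A=X^*X$, $K=XX^*$ and $\mathbf y=(y_i)_{i\le n}$. Define
$$G=(A+z)^{-1},\qquad v=v_n(z)=GX^*\mathbf y,$$
$$R=(I+K/z)^{-1}=I-XGX^*,\qquad \mathbf r=R\mathbf y=\mathbf y-Xv .$$
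Whenever $|z+a|\ge c(|z|+a)$ for all $a\in[0,n]$, in particular for $|\arg z|\le5\pi/6$, the spectral theorem gives
$$\|R\|\le C,\qquad\|G\|\le C/|z|,\qquad\|XG\|+\|GX^*\|\le C|z|^{-1/2}. \tag{2}$$

### A.2 Proof of STEP 1

**Proposition A.1.** *For all $c_0,\epsilon>0$ there is $\delta>0$ such that, almost surely,*
$$\limsup_n\ \sup\big\{\|Sv_n(z)-g\|:\ |\arg z|\le3\pi/4,\ 2c_0\le|z|\le\delta n\big\}\le2\epsilon .$$

In this subsection $|\arg z|\le5\pi/6$ and $|z|\ge c_0$. Constants without subscripts depend only on $c_0$.

For $J\subset\{1,\dots,n\}$, let $v^J$ and $G^J$ be computed without the points in $J$. Put $p^J=(y_i-\langle v^J,x_i\rangle)_{i\in J}$. The normal equations give $v-v^J=GX_J^*p^J$. Together with the Schur complement formula, this yields
$$R_{JJ}\,p^J=\mathbf r_J,\qquad (R_{JJ})^{-1}=I+X_JG^JX_J^*,\qquad\|(R_{JJ})^{-1}\|\le C|J|. \tag{3}$$
In particular, for $i\in J$,
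$$p_i^J-p_i^{\{i\}}=-R_{ii}^{-1}\sum_{k\in J\setminus\{i\}}R_{ik}\,p_k^J. \tag{4}$$

The first lemma handles all sample sizes in a dyadic block at once.

**Lemma A.2.** *Let $a\ge0$ and $F=\max_{N\le n\le2N}\mathbb E(\|Sv_n-g\|-a)_+^2$. Then*
$$\mathbb E\max_{N\le n\le2N}(\|Sv_n-g\|-a)_+^2\le C(F+F^{1/2}).$$

*Proof.* Let $v_n'=\sum_{k\le n}(v_n-v_n^{\{k\}})$. In a sample of size $n+1$, exchangeability gives
$$\mathbb E\|Sv_n'\|^2=\frac1{n+1}\,\mathbb E\sum_i\Big|\sum_{k\ne i}\big(p_i^{\{i,k\}}-p_i^{\{i\}}\big)\Big|^2 .$$
Applying (4) twice bounds the inner sum by
$$C\Big|\sum_{k\ne i}R_{ik}\,p_k^{\{k\}}\Big|+C\sum_k|R_{ik}|^2(|r_i|+|r_k|).$$
The matrix $(|R_{ik}|^2)$ has bounded row and column sums. So this vector has norm at most $C\|\mathbf r\|$, and $\mathbb E\|Sv'_n\|^2\le C$.

Let $\mathcal G_n$ be generated by the first $n$ points, unordered, and by all later points. These $\sigma$-fields decrease, and $\mathbb E[v_{n-1}\mid\mathcal G_n]=v_n-v_n'/n$. Therefore, for $n_0\le n\le n_1$,
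$$(\|Sv_n-g\|-a)_+\le\mathbb E\Big[(\|Sv_{n_0}-g\|-a)_++\sum_{k=n_0+1}^{n_1}\frac{\|Sv_k'\|}{k}\ \Big|\ \mathcal G_n\Big].$$
Cover $[N,2N]$ by $m$ intervals of length $N/m$ and apply Doob's inequality on each. This gives the bound $C(mF+1/m)$. If $F>0$, choose $m=\lceil F^{-1/2}\rceil$. The case $F=0$ is trivial. ∎

The next lemma bounds high moments of the risk by leave-one-out quantities.

**Lemma A.3.** *Let $u$ be deterministic. In a sample of size $n\ge2q$, put*
$$e_i=y_i-\langle u,x_i\rangle,\qquad b_i=\langle v^{\{i\}}-u,x_i\rangle,$$
$$\beta=\|b\|+\max_i|e_i|,\qquad\Lambda=\|b\|+\|(e_i)_i\| .$$
*Then*
$$\mathbb E\|S(v_{n-q}-u)\|^{2q}\le(Cq^9/n)^q\ \mathbb E\big[\beta^{q/2}\Lambda^{3q/2}\big].$$

*Proof.* For $|J|=q$ and $i\in J$, let $a_i=\langle v^J-u,x_i\rangle=e_i-p_i^J$. The left side equals $\mathbb E\prod_{i\in J}|a_i|^2$. There are at least $(n/2)^q$ ordered choices of $J$, and we bound the sum of the products over them pathwise.

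We may assume $\beta>0$. Put $\nu=\sqrt{\beta\Lambda}$ and $\pi_i=|b_i|+|e_i|$, so that $\pi_i\le\beta\le\nu\le\Lambda$. By (3), $|r_i|\le C\pi_i$ and $\|p^J\|\le Cq^{3/2}\beta$.

In the complete graph on $J\cup\{0\}$, give the edge $ik$ weight $|R_{ik}|$ and the edge $0i$ weight $\pi_i/\nu$. Take a spanning tree of maximal weight, rooted at $0$. Let $\omega_i$ be the weight of the edge from $i$ to its parent, and let $U$ consist of $i$ and its descendants. By maximality, every edge leaving $U$ has weight at most $\omega_i$. Since
$$R_{UU}\,p^J_U=\mathbf r_U-R_{U,J\setminus U}\,p^J_{J\setminus U},$$
(3) gives $|a_i|\le Cq^4\nu\omega_i$. If $i$ is a leaf attached to the root, we use (4) instead, which gives
$$|a_i|\le Cq^4\big(|b_i|+\beta\pi_i/\nu\big).$$

Fix one of the $(q+1)^{q-1}$ labelled trees. Sum the product of the squared bounds over all indices, from the leaves inward. Apart from a factor $Cq^8$ per vertex, the contributions are:

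- $\nu^2\max_k\sum_i|R_{ik}|^2\le C\nu^2$ for a vertex not attached to the root;
- $\sum_i(|b_i|+\beta\pi_i/\nu)^2\le4\nu^2$ for a leaf attached to the root;
- $\sum_i\pi_i^2\le\Lambda^2$ for any other vertex.

At most $q/2$ vertices are of the last kind. The total is thus at most $(Cq^9)^q\nu^q\Lambda^q$. ∎

We now choose $u$. Let $N=2^j\ge2$, $N\le n\le3N$ and $D\ge1$. Split each vector as $x=x^++x^0+x^-$, according to the spectral intervals
$$]D/N,\infty[\,,\qquad ]1/(DN),D/N],\qquad[0,1/(DN)]$$
of $T$. Let $\ell_\sigma(x)=\|\mathbf 1_{[0,\sigma]}(T)x\|^2$ and $\ell=\ell_{1/(DN)}=\|x^-\|^2$, acting on $L^2(\rho)$ by multiplication. Define
$$\psi=z(z+\ell+nL)^{-1}y,\qquad u=(n/z)S^*\psi,\qquad e=y-Su=(1+\ell/z)\psi. \tag{5}$$
The functions $\psi$, $e$ and $Su$ have $L^2$ norms at most $C$, and $|\psi|\le C|e|$ pointwise. Moreover,
$$\|zu^-\|^2\le n^2\|\psi\|^2/(DN)\le Cn/D. \tag{6}$$

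Since $Lh=0$, we have $\psi-h=(z+\ell+nL)^{-1}(zg-\ell h)$. Also $Su-g=h-e$ and $\|(z+\ell+nL)^{-1}nL\|\le C$. Hence, for every $f\in L^2(\rho)$,
$$\|Su-g\|\le C\big(\|g-Lf\|+|z|\,\|f\|/N+\|\ell_{1/N}h\|\big).$$
The last term vanishes as $N\to\infty$, by dominated convergence. The first can be made small by the choice of $f$. So there are $j_0$ and $\delta>0$, independent of $D$, such that
$$\|Su-g\|\le\epsilon\quad\text{whenever } j\ge j_0\text{ and }|z|\le3\delta N. \tag{7}$$

**Lemma A.4.** *Let $\psi_i=\psi(x_i,y_i)$ and $\xi=\sum_i(\psi_ix_i-\mathbb E[\psi x])$. For the choice (5), the vector $b$ of Lemma A.3 satisfies $\mathbb E\|b\|^2\le Cn/|z|$. It also satisfies $\|b\|\le C(Z_0+Z_1)$, where*
$$Z_0=\|\xi^0\|+\Big(\sum_i|\psi_i|^2\|x_i^0\|^2\Big)^{1/2},\qquad\mathbb EZ_1^2\le Cn/D .$$

*Proof.* Let $\boldsymbol\psi=(\psi_i)$, and let $O$ be the off-diagonal part of the matrix $(\langle x_i^-,x_k^-\rangle)$. By (5), $\xi=X^*\boldsymbol\psi-zu$ and
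$$(I+K/z)\boldsymbol\psi-\mathbf y=z^{-1}\big[X(\xi^++\xi^0-zu^-)+O\boldsymbol\psi\big].$$
Applying $R$, and then using (3), we obtain
$$\boldsymbol\psi-\mathbf r=XG(\xi^++\xi^0-zu^-)+z^{-1}RO\boldsymbol\psi,\qquad b_i=\frac{\psi_i-r_i}{R_{ii}}-\psi_i\Delta_i, \tag{8}$$
where $\Delta_i=\langle G^{\{i\}}x_i,x_i\rangle-\ell(x_i)/z$.

By independence and (6),
$$\mathbb E\|O\boldsymbol\psi\|^2\le\frac{n}{DN}\,\mathbb E\Big\|\sum_{k<n}\psi_kx_k^-\Big\|^2\le Cn/D .$$
Also $\mathbb E\|\xi\|^2\le Cn$ and $|\Delta_i|\le C/|z|$. The first claim now follows from (2), (6) and (8). For the second, it remains to treat $\xi^+$ and $\Delta_i$.

Let $\chi_k=((n-1)T)^{-1}(\psi_kx_k-\mathbb E[\psi x])^+$, so that $\mathbb E\|S\chi_k\|^2\le C/(nD)$. Then $\xi^+=X^*\varphi-U$, with
$$\varphi_i=\sum_{k\ne i}\langle\chi_k,x_i\rangle,\qquad U=\sum_{i\ne k}(x_i\otimes x_i-T)\chi_k .$$
Each term of $U$ is centered in each of its two indices. By orthogonality,
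$$\mathbb E\|\varphi\|^2+\mathbb E\|U\|^2\le Cn^2\,\mathbb E\|S\chi_1\|^2\le Cn/D .$$
Hence $\mathbb E\|XG\xi^+\|^2\le Cn/D$.

For $\Delta_i$, condition on $(x_i,y_i)$, write $x=x_i$, and let $X,A,G$ refer to the other points. Then
$$\Delta_i=\langle G(x^++x^0),x+x^-\rangle-z^{-1}\langle GAx^-,x^-\rangle .$$
With $\chi=((n-1)T)^{-1}x^+$ we have $x^+=A\chi-(A-(n-1)T)\chi$. Consequently,
$$|\Delta_i|\le C\big(\|x^0\|+\|Xx^-\|+\|X\chi\|+\|(A-(n-1)T)\chi\|\big).$$
Each of the last three terms has conditional second moment at most $C/D$. Substituting in (8) completes the proof. ∎

It remains to show that the middle interval matters at few scales. Let $\Pi_j$ be the spectral projection of $L$ on that interval, and set
$$|f|_j^2=\mathbb E\big[|f|^2\|x^0\|^2\big]+\|\Pi_jf\|^2 .$$

**Lemma A.5.** *Fix $z$, $\alpha\in\,]0,1/2]$ and $D\ge2$. At most $\exp(C\log^2(1/\alpha))\log D$ values of $j$ satisfy $|\psi|_j>\alpha^2$ for some $n\in[N,3N]$.*

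*Proof.* Let $\mathcal N(\varepsilon)$ be the covering number in $L^2(\rho)$ of the bounded set
$$\Psi=\{z(z+\ell_\sigma+mL)^{-1}y:\ \sigma,m>0\}.$$
Put $\mu=2e^{\mathrm i\arg(z)/2}$. Since $\cos(5\pi/12)>1/4$, we have $|\mu-\ell_\sigma|\le2$, and $|z+\mu+a|\ge2+(|z|+a)/4$ for $a\ge0$. Each element of $\Psi$ is therefore the fixed point of a map
$$H_{\sigma,m}(f)=(z+\mu+mL)^{-1}\big(zy+(\mu-\ell_\sigma)f\big)$$
that contracts by the factor $\vartheta=8/(8+c_0)$.

We claim that, for $\|f\|\le C$, the set $\{H_{\sigma,m}(f)\}_{\sigma,m}$ is covered by $C\varepsilon^{-4}$ balls of radius $\varepsilon$. For a monotone family of operators $0\preceq B_a\preceq I$,
$$\|(B_a-B_{a'})f\|^2\le|\langle B_af,f\rangle-\langle B_{a'}f,f\rangle| .$$
So the parameters split into $C\varepsilon^{-2}$ classes, on each of which $B_af$ varies by at most $\varepsilon$. Apply this first to $\ell_\sigma$. Then, with $k=8+|z|$ and one $\sigma$ from each class, apply it to the family $k(k+mL)^{-1}$ and the bounded vector $(zy+(\mu-\ell_\sigma)f)/k$. The claim follows because, for $a,a'\ge0$,
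$$\Big|\frac{k}{z+\mu+a}-\frac{k}{z+\mu+a'}\Big|\le16\,\Big|\frac k{k+a}-\frac k{k+a'}\Big| .$$

Applying the claim to the centers of a cover of $\Psi$ gives $\mathcal N(\frac{1+\vartheta}2\varepsilon)\le C\varepsilon^{-4}\mathcal N(\varepsilon)$. By iteration, $\log\mathcal N(\varepsilon)\le C\log^2(1/\varepsilon)$ for $\varepsilon\le1/2$.

Finally, $|f|_j^2\le2\|f\|^2$. Each eigenvalue lies in at most $C\log D$ middle intervals, so $\sum_j|f|_j^2\le C\|f\|^2\log D$. If $|\psi|_j>\alpha^2$, then some center $f$ of an $\alpha^2/4$ cover satisfies $|f|_j>\alpha^2/2$. For each center, this happens for at most $C\alpha^{-4}\log D$ values of $j$. ∎

*Proof of Proposition A.1.* For $j$ and $z$ as in (7), let
$$F_j(z)=\max_{N\le m\le2N}\mathbb E(\|Sv_m(z)-g\|-2\epsilon)_+^2 .$$
Take first $D=1$ and $n=m+1$. Since $\mathbb E\|S(v_m-u)\|^2=\mathbb E\|b\|^2/n$, Lemma A.4 and (7) give
$$F_j(z)\le C/|z|. \tag{9}$$

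Next let $q\ge2$ be an integer, $\alpha=q^{-24}$ and $D=\alpha^{-2q}$. By Lemma A.5, all but $\exp(C\log^2q)$ values of $j$ satisfy both $N\ge\alpha^{-2}$ and $|\psi|_j\le\alpha^2$ for every $n\in[N,3N]$. Consider such a $j$, and take $n=m+q$. We have
$$\|u^+\|^2\le CN/D,\qquad\|u^0\|^2=\frac n{|z|}\,|\langle\Pi_j\psi,Su\rangle|\le Cn\alpha^2 .$$
With (6), this gives $\|u\|\le C\alpha\sqrt n$. Hence $|e|+|\psi|\le C\alpha\sqrt n$ pointwise.

By (3), $\Lambda\le2\|(e_i)\|+C\sqrt n$. So (P1) yields $\|\Lambda\|_{3q}\le Cq\sqrt n$ and $\|Z_0\|_q\le Cq\alpha\sqrt n$. By the choice of $D$,
$$\mathbb E\min\{Z_1,\Lambda\}^q\le\|Z_1\|_2\|\Lambda\|_{2q}^{q-1}\le(Cq\alpha\sqrt n)^q .$$
Thus $\|\beta\|_q\le Cq\alpha\sqrt n$. Lemma A.3 and the Cauchy–Schwarz inequality give
$$\mathbb E\|S(v_m-u)\|^{2q}\le(Cq^{11}\alpha^{1/2})^q=(C/q)^q .$$
By (7), $F_j(z)\le\epsilon^{2-2q}(C/q)^q\le C_\epsilon e^{-4q}$.

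This holds for every $q$, with at most $\exp(C\log^2q)$ exceptions. Together with (9), it implies $\sum_jF_j(z)^{1/4}\le C_\epsilon$, and then
$$\sum_jF_j(z)^{1/2}\le C_\epsilon|z|^{-1/4}. \tag{10}$$

The function $(\|Sv_n(z)-g\|-2\epsilon)_+^2$ is subharmonic. At a point $z_0$ of the set in the proposition, it is at most its mean over the disc of center $z_0$ and radius $|z_0|/4$. For $N\le n\le2N$, that disc lies in
$$\{|\arg z|\le5\pi/6,\ c_0\le|z|\le3\delta N\}.$$
Lemma A.2, (9) and (10) now give
$$\sum_{j\ge j_0}\mathbb E\max_{N\le n\le2N}\sup_{z_0}\,(\|Sv_n(z_0)-g\|-2\epsilon)_+^2\le C_\epsilon\int_{|z|\ge c_0}|z|^{-1/4}\,\frac{d^2z}{|z|^2}<\infty .$$
The random terms of this series therefore tend to zero almost surely. ∎

### A.3 Proof of STEP 2

Let $w(s)=\int_0^se^{-aA}X^*\mathbf y\,da$ be the empirical gradient flow.

**Lemma A.6.** *Under (C1) and (C2), almost surely $\|Sw(s)-g\|\to0$ and $\|v_n(1/s)\|=o(\sqrt\tau)$.*

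*Proof.* Let $\Gamma$ consist of the arc $|z|=1/s$, $|\arg z|\le3\pi/4$, and the two radial half-lines issuing from its endpoints. By residues,
$$Sw(s)-g=\frac1{2\pi\mathrm i}\int_\Gamma e^{sz}\,(Sv_n(z)-g)\,\frac{dz}z .$$
The measure $|e^{sz}\,dz/z|$ has bounded mass. By (C2), Proposition A.1 applies on the part $|z|\le\delta n$. On the rest of $\Gamma$ we have $\|v_n(z)\|\le C\delta^{-1/2}$, and the mass is $O(e^{-c\delta\tau})$. This proves the first claim.

For the second, take $z=1/s=n/\tau$. Fix any $u\in\mathcal H$, and put $f=v_n(z)-u$, $e=y-Su$ and $\xi=\sum_i(e_ix_i-\mathbb E[ex])$. The normal equations give
$$z\|f\|^2\le\langle(A+z)f,f\rangle=\langle\xi,f\rangle+n\langle g-Su,Sf\rangle-z\langle u,f\rangle .$$
Here $\|f\|=O(\sqrt\tau)$ by (2), and $Sf\to g-Su$ by Proposition A.1.

Let $B=I+\sqrt n\,T$. Since $e$ is bounded, $\operatorname{tr}(TB^{-1})\to0$ and $\|TB^{-1}\|\le n^{-1/2}$, (P2a) gives $\|B^{-1/2}\xi\|=o(\sqrt n)$. As $\|B^{1/2}f\|=O(\sqrt n)$, we get $\langle\xi,f\rangle=o(n)$. Dividing by $n$ gives
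$$\limsup\|v_n(z)\|^2/\tau\le\|g-Su\|^2,$$
and the right side is arbitrarily small. ∎

### A.4 Proof of STEP 3

**Proposition A.7.** *Under (C1)–(C3), $\|S(\hat w_n-w(s))\|\to0$ almost surely along the integers $n$ for which $\eta\le n^{-7/20}$.*

*Proof.* Fix $\epsilon>0$. Let $\mathcal B_n$ be the event on which (1) holds and $\|v_n(1/s)\|\le\delta\sqrt\tau$, where $\delta>0$ is chosen at the end. Almost surely, $\mathcal B_n$ holds for all large $n$. It suffices to prove
$$\sum_n\mathbb P\big(\mathcal B_n,\ \|S(\hat w_n-w(s))\|>3\epsilon\big)<\infty .$$
Both $\mathcal B_n$ and $w(s)$ are symmetric in the sample. We may therefore fix a sample in $\mathcal B_n$ and visit it in a uniformly random order, the same in all epochs. Expectations below refer to this order, and all vectors of $\mathcal H$ lie in the span of the $x_i$.

**Random visiting times.** Let $\Omega=n^4$, and let $\theta_1,\dots,\theta_n$ be independent and uniform on $\{0,\dots,\Omega-1\}$. Ties have probability at most $n^{-2}$, and statements about the iteration are understood on their complement. One epoch becomes
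$$u_{k+1}=u_k+\eta\sum_i\mathbf 1_{\theta_i=k}\,(y_i-\langle u_k,x_i\rangle)x_i,\qquad0\le k<\Omega .$$
Replacing the indicators by $1/\Omega$ gives an averaged iteration $\bar u_k$, which is gradient descent with step $\bar\eta=\eta/\Omega$. After $t$ epochs, its output $\bar w$ satisfies $\|\bar w-w(s)\|\le s\bar\eta n^2\to0$, by the spectral theorem.

For an affine map $w\mapsto Pw+a$ with $\|P\|\le1$,
$$\sum_{k<t}P^ka=\frac1{2\pi\mathrm i}\oint_{|\zeta|=e^{1/t}}\zeta^t(\zeta-P)^{-1}a\,\frac{d\zeta}{\zeta-1}.$$
From now on, $u$ and $\bar u$ denote the one-epoch trajectories with boundary conditions $u_\Omega=\zeta u_0$ and $\bar u_\Omega=\zeta\bar u_0$. Then
$$\hat w_n-\bar w=\frac1{2\pi\mathrm i}\oint\zeta^t(u_0-\bar u_0)\,\frac{d\zeta}{\zeta-1}. \tag{11}$$
Write $\zeta=e^\lambda$, with $\operatorname{Re}\lambda=1/t$ and $|\operatorname{Im}\lambda|\le\pi$. The measure in (11) is bounded by $C|d\lambda|/|\lambda|$, whose mass is at most $C\log(2t)\le C\log(1/\eta)$.

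**Fourier expansion.** Let $\omega$ range over the residues modulo $\Omega$, with $|\omega|\le\Omega/2$. Put
$$e_\omega(k)=e^{2\pi\mathrm i\omega k/\Omega},\quad\lambda_\omega=\lambda+2\pi\mathrm i\omega,\quad z_\omega=\frac{e^{\lambda_\omega/\Omega}-1}{\bar\eta},\quad W_\omega=|z_\omega|+A .$$
Then $|z_\omega|\asymp|\lambda_\omega|/\eta\ge1/s\ge c$. With (1), this gives
$$\sum_{\omega\ne0}|z_\omega|^{-1}\le C\eta\log n,\qquad\|SW_\omega^{-1/2}\|^2\le\frac{C\log n}n. \tag{12}$$

Since $|1+\bar\eta z_\omega|\ge1$, either $|z_\omega|>n^2$ or $\operatorname{Re}z_\omega\ge-|z_\omega|/n^2$. Hence
$$|z_\omega+a|\ge c'(|z_\omega|+|a|)\quad\text{if }|a|\le Cn\text{ and }\operatorname{Re}a\ge c|a|. \tag{13}$$

Let $G$ and $R$ be evaluated at $z_0$, and put $B=\sum_iR_{ii}\,x_i\otimes x_i$. We have $|\arg z_0|\le\pi/2+O(1/\Omega)$, so (3) gives $|R_{ii}|\le C$ and $\operatorname{Re}R_{ii}\ge c$. Thus (13) applies on the numerical range of $B$, and $|\langle Bf,f\rangle|\asymp\langle Af,f\rangle$. It follows that
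$$\|W_\omega^{1/2}(z_\omega+B)^{-1}W_\omega^{1/2}\|\le C. \tag{14}$$

Expand $u_k=e^{\lambda k/\Omega}\sum_\omega c_\omega e_\omega(k)$. The recursion becomes
$$z_\omega c_\omega=\sum_ie^{-\lambda_\omega\theta_i/\Omega}(y_i-\langle u_{\theta_i},x_i\rangle)x_i .$$
For the averaged iteration the modes decouple, and
$$\bar c_\omega=m_\omega v(z_\omega),\qquad m_\omega=\mathbb Ee^{-\lambda_\omega\theta_1/\Omega},\qquad|m_\omega|\le C|\lambda|/|\lambda_\omega| .$$
Its rescaled residuals are
$$\varrho_i(k)=e^{-\lambda k/\Omega}(y_i-\langle\bar u_k,x_i\rangle)=\sum_\omega m_\omega r_i(z_\omega)e_\omega(k).$$
Put $\varepsilon_i=\varrho_i(\theta_i)-\mathbb E\varrho_i(\theta_i)$. Since $\|\mathbf r(z_\omega)\|\le C\sqrt n$, the triangle inequality gives
$$\sum_i\sup|\varrho_i|^2\le Cn\log^2n,\qquad\sum_i\sup|\varepsilon_i|^2\le C|\lambda|^2n\log^2n. \tag{15}$$

Define $d_\omega=c_\omega-\bar c_\omega$ and
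$$f=(W_\omega^{1/2}d_\omega)_{\omega\ne0},\qquad\phi_i=\big(\overline{e_\omega(\theta_i)}\,W_\omega^{-1/2}x_i\big)_{\omega\ne0},\qquad(\Phi f)_i=\langle f,\phi_i\rangle .$$
Let $\xi=\sum_i\big(\varrho_i(\theta_i)\phi_i-\mathbb E[\varrho_i(\theta_i)\phi_i]\big)$ and $Z=\bigoplus_{\omega\ne0}z_\omega W_\omega^{-1}$. Subtracting the two systems gives
$$z_0d_0=X^*(\varepsilon-Xd_0-\Phi f),\qquad Zf=\xi-\Phi^*(Xd_0+\Phi f).$$
Eliminating $d_0$, we obtain
$$d_0=GX^*(\varepsilon-\Phi f),\qquad(Z+\Phi^*R\Phi)f=\xi-\Phi^*XGX^*\varepsilon. \tag{16}$$

**Concentration.** The $\phi_i$ are independent and centered. They satisfy $\|\phi_i\|^2\le C\eta\log n$ and $\sum_i\mathbb E\phi_i\phi_i^*\preceq I$. By (P1) and (15),
$$\|\xi\|\prec\sqrt{\eta n},\qquad\|W_0^{-1/2}X^*\varepsilon\|\prec\sqrt{\eta n|\lambda|}.$$
For deterministic vectors $a_i$, (P3) gives
$$\Big\|\sum\phi_ia_i^*\Big\|\prec\max\|a_i\|+\sqrt\eta\,\Big\|\sum a_ia_i^*\Big\|^{1/2}. \tag{17}$$
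Taking $a_i=W_0^{-1/2}x_i$ yields $\|\Phi^*XW_0^{-1/2}\|\prec\sqrt{\eta/|\lambda|}$. Hence $\|\Phi^*XGX^*\varepsilon\|\prec\eta\sqrt n$.

We next show that $\Delta=\Phi^*R\Phi-\mathbb E\Phi^*R\Phi$ satisfies $\|\Delta\|\prec\sqrt\eta$. For the diagonal part of $R$ this is (P3), which also gives $\|\Phi\|\prec1$. The off-diagonal part is four times the average, over all subsets $J$, of
$$\sum_{i\in J}\phi_ia_i^*,\qquad a_i=\sum_{k\notin J}\overline{R_{ik}}\,\phi_k .$$
Here $\max\|a_i\|\prec\sqrt\eta$ by (P1), and $\|\sum a_ia_i^*\|^{1/2}\le\|R\|\|\Phi\|\prec1$. Applying (17) conditionally on $(\theta_k)_{k\notin J}$ proves the bound on $\Delta$.

By (14), the operator
$$\mathcal M=Z+\mathbb E\Phi^*R\Phi=\bigoplus_{\omega\ne0}W_\omega^{-1/2}(z_\omega+B)W_\omega^{-1/2}$$
has a uniformly bounded inverse. Equation (16) reads
$$f=\mathcal M^{-1}(\xi-\Phi^*XGX^*\varepsilon-\Delta f).$$
Both iterations are nonexpansive, so $\|u_k\|+\|\bar u_k\|\le C\tau$ and hence $\|f\|\le\eta^{-C}$. Substituting the last display into itself a bounded number of times gives
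$$\|f\|\prec\sqrt{\eta n},\qquad\|f-\mathcal M^{-1}\xi\|\prec\eta\sqrt n .$$

Now $u_0-\bar u_0=d_0+\sum_{\omega\ne0}W_\omega^{-1/2}f_\omega$. By (12) and (16), $\|Sd_0\|\prec\sqrt\eta$. By (12) again, the map $f\mapsto\sum_{\omega\neq0}W_\omega^{-1/2}f_\omega$ has norm at most $C\sqrt{\eta\log n}$. Therefore
$$\Big\|S(u_0-\bar u_0)-\sum_i(Y_i-\mathbb EY_i)\Big\|\prec\sqrt\eta+\eta^{3/2}\sqrt n\le2\eta^{1/14}, \tag{18}$$
where
$$Y_i=\varrho_i(\theta_i)\,S\,\mathcal K(\theta_i)x_i,\qquad\mathcal K(k)=\sum_{\omega\ne0}\overline{e_\omega(k)}\,(z_\omega+B)^{-1}.$$
After integration in (11), the error in (18) exceeds $\epsilon$ with summable probability.

**The leading term.** Let $\chi_i$ be the integral of $Y_i-\mathbb EY_i$ against the measure in (11). The $\chi_i$ are independent and centered. Parseval's identity, (12) and (14) give
$$\mathbb E\|S\mathcal K(\theta_i)x_i\|^2\le C\eta\log^2n/n .$$
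With (15), this yields $\mathbb E\|\sum\chi_i\|^2\le n^{-1/4}$. It remains to bound $\|\chi_i\|$ uniformly, and here no logarithm may be lost.

We claim that $\|\mathcal K(k)\|\le C\eta$. Let $a$ be in the numerical range of $B$, and put $\mu=e^{-\lambda/\Omega}(1-\bar\eta a)$. Summing a geometric series gives
$$\sum_\omega\frac{\overline{e_\omega(k)}}{z_\omega+a}=\eta\,e^{-\lambda/\Omega}\,\frac{\mu^{\Omega-1-k}}{1-\mu^\Omega}.$$
Removing $\omega=0$ subtracts the mean over $k$. The remaining sum is thus at most $2\eta\max_{l\le\Omega}|1-\mu^l|/|1-\mu^\Omega|$ in modulus.

Write $\mu=e^{-p/\Omega}$, where $p=\lambda+\eta a(1+O(n^{-3}))$. Then $\operatorname{Re}p>0$ and $|\operatorname{Im}p|\le\pi+C\operatorname{Re}p$. In this region,
$$|1-e^{-p}|\ge c\min\{1,|p|\},\qquad|1-\mu^l|\le\min\{2,|p|\}.$$
The claim follows from (P4).

Next, $|\varrho_i|\le1+\sum_\omega|m_\omega|\,\|v(z_\omega)\|$. By (13), (2) and the definition of $\mathcal B_n$,
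$$\|v(z_\omega)\|\le C\min\big\{\|v(1/s)\|,\sqrt{n/|z_\omega|}\big\}\le C\sqrt{\delta\tau}\,(t|\lambda_\omega|)^{-1/4}.$$
As $\lambda$ and $\omega$ vary, $\lambda_\omega$ runs through a segment of the line $\operatorname{Re}\lambda'=1/t$. Hence
$$\|\chi_i\|\le C\eta\log(2t)+C\eta\sqrt{\delta\tau}\int_{\operatorname{Re}\lambda'=1/t}(t|\lambda'|)^{-1/4}\frac{|d\lambda'|}{|\lambda'|}\le o(1)+C\sqrt\delta,$$
where the last inequality uses (C3). For small $\delta$, (P2b) gives $\mathbb P(\|\sum\chi_i\|>\epsilon)\le n^{-2}$. ∎

### A.5 Proof of STEP 4

We return to independent data. Let
$$Q=I-\eta T,\qquad P_i=(I-\eta x_i\otimes x_i)\cdots(I-\eta x_1\otimes x_1),\qquad P=P_n .$$
With $\kappa_i=(1+\eta i)^{-1/2}$, we have $\|SQ^i\|\le C\kappa_i$ and $\sum_{i\le n}\kappa_i^2\le C\eta^{-1}\log n$.

**Lemma A.8.** *Let $\eta\le Cn^{-1/3}$ and $i\le n$.*

1. *$\|P-Q^n\|\prec\eta\sqrt n$ and $\|SP_i\|\prec\kappa_i+\sqrt\eta$.*

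2. *For a deterministic unit vector $f$, $\|SP_if\|\prec\kappa_i+\eta$ and $\|(P_i-Q^i)f\|\prec\sqrt\eta$.*

3. *Let $\xi_k=e_k(x_k,y_k)x_k-\mathbb E[e_kx]$, where the functions $e_k$ are deterministic, $\|e_k\|_{L^2}\le C$ and $|e_k|\le b\le C\min\{\sqrt n,1/\eta\}$. Put*
$$f_0=0,\qquad f_k=(I-\eta x_k\otimes x_k)f_{k-1}+\eta\xi_k,\qquad f_i^{\rm lin}=\eta\sum_{k\le i}Q^{i-k}\xi_k .$$
*Then*
$$\|f_i\|\prec\eta(\sqrt i+b),\qquad\|S(f_n-f_n^{\rm lin})\|\prec\sqrt\eta,\qquad\|f_n-f_n^{\rm lin}\|\prec\eta\sqrt n\,(\sqrt\eta+\eta b).$$

*Proof.* For any initial value, the recursion gives $f_i=Q^if_0+f_i^{\rm lin}+M_i$, where
$$M_i=\eta\sum_{k\le i}Q^{i-k}(T-x_k\otimes x_k)f_{k-1}$$
is a sum of martingale differences.

For part 1, take $f_k=P_k$ and no forcing. The summands have Hilbert–Schmidt norm at most $2\eta$, and at most $C\eta\kappa_{i-k}$ after multiplication by $S$. Apply (P1).

For vectors, put $F_k=\|Sf_k\|_q$ and $H=\|\max_k\|f_k\|\|_q$. By (P1) and Minkowski's inequality,
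$$\|M_i\|_q^2\le C_q\eta^2\Big(\sum_{k\le i}F_{k-1}^2+H^2\Big),\qquad\|SM_i\|_q^2\le C_q\eta^2\Big(\sum_{k\le i}\kappa_{i-k}^2F_{k-1}^2+H^2\Big). \tag{19}$$

In part 2, $H=1$, and
$$\eta^2\sum_{k\le i}\kappa_{i-k}^2(\kappa_{k-1}^2+\eta^2)\le C\eta\log n\,(\kappa_i^2+\eta^2).$$
Since $\eta\log n\to0$, induction on $i$ gives $F_i^2\le C_q(\kappa_i^2+\eta^2)$. The first inequality in (19), with $\eta^4n\le C\eta$, then gives $\|M_i\|\prec\sqrt\eta$.

In part 3, $f_i$ is a sum of martingale differences when the sample is read backwards. This gives the bound on $\|f_i\|$, and hence $\eta\max_k\|f_k\|\prec\eta^2\sqrt n\le C\sqrt\eta$. Also $\|Sf_i^{\rm lin}\|\prec\sqrt\eta+\eta b$, by (P1). The term $C_q\eta\log n\max_kF_k^2$ coming from (19) can be absorbed, so $\|Sf_i\|\prec\sqrt\eta+\eta b$. Substituting this in (19) proves the last two bounds. ∎

**Proposition A.9.** *Under (C1)–(C3), $\|S\hat w_n-g\|\to0$ almost surely along the integers $n$ for which $\eta>n^{-7/20}$.*

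*Proof.* By (C3), we have $\eta\le Cn^{-1/3}$, $t\le Cn^{1/20}$ and $\tau\le Cn^{7/10}$.

Let $w_0=0$ and $w_k=Qw_{k-1}+\eta S^*g$. The spectral theorem and dominated convergence give
$$\mathcal E(w_k)\le1,\qquad\|Sw_{nt}-g\|\to0,\qquad\max_{k\le nt}\|w_k\|=o(\sqrt\tau).$$
Subtracting the two recursions, we get
$$\hat w_n-w_{nt}=\sum_{l<t}P^l\zeta_l .$$
Here $\zeta_l$ is the vector $f_n$ of Lemma A.8(3), for the functions $y-Sw_k$ of epoch $t-l$. We may take $b=o(\sqrt\tau)$.

For $l=0$, the summands of $S\zeta_0^{\rm lin}$ are independent and bounded by $2\eta b$, which tends to zero by (C3). Their total variance is at most $C\eta\log n$. By (P2b) and Lemma A.8(3), $\|S\zeta_0\|\to0$ almost surely.

For $l\ge1$, split the sample into the last $m=\lfloor n^{5/6}\rfloor$ points and the earlier ones. Accordingly, write $P=P''P'$ and $\zeta_l=P''\zeta'+\zeta''$, where $P'$ and $\zeta'$ depend only on the earlier points. Lemma A.8 gives $\|\zeta'\|\prec\eta\sqrt n$ and $\|\zeta''\|\prec\eta\sqrt m$. We have $P^l\zeta_l=P''f$, with
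$$f=(P'P'')^l\zeta'+P'P^{l-1}\zeta'' .$$

The vector $f^\circ=(P'Q^m)^l\zeta'$ is independent of $P''$. Telescoping, and applying Lemma A.8(2) conditionally to the vectors $(P'Q^m)^k\zeta'$, we obtain
$$\|f-f^\circ\|\prec t\eta^{3/2}\sqrt n+\eta\sqrt m\le Cn^{1/12}.$$
By Lemma A.8(1), $\|SP''\|\prec n^{-1/6}$. By Lemma A.8(2),
$$\|SP''f^\circ\|\prec(\kappa_m+\eta)\eta\sqrt n\le Cn^{-1/12}.$$
Hence $\sum_{1\le l<t}\|SP^l\zeta_l\|\prec tn^{-1/12}\le Cn^{-1/30}$. ∎

Lemma A.6 and Propositions A.7 and A.9 prove sufficiency in Theorem 3.1(1).

### A.6 Proof of STEP 5

Suppose that $w^\dagger$ exists, $\tau\to\infty$ and $\tau=O(\sqrt n)$. Then $\eta=O(n^{-1/2})$, and $h=y-Sw^\dagger$ is bounded. Write $\gamma=\gamma_n$, and let $\zeta$ be the vector $f_n$ of Lemma A.8(3) for $e_k=h$. Then
$$\hat w_n-w^\dagger=-P^tw^\dagger+\sum_{k<t}P^k\zeta .$$

**The noise.** Fix $\theta\in\,]0,1/4]$ and put $k_0=\lfloor n^\theta/\gamma\rfloor$. The terms with $k<k_0$ contribute $\prec k_0\eta\sqrt n\le n^{\theta-1/2}$. Every other term has norm at most
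$$\|P^{k_0}\zeta\|\le\|Q^{nk_0}\zeta^{\rm lin}\|+\|\zeta-\zeta^{\rm lin}\|+k_0\|P-Q^n\|\,\|\zeta\| .$$
By Lemma A.8, the last two terms are $\prec n^{-1/4}\eta\sqrt n$.

The first term equals $\eta\|\sum_iQ^{nk_0+n-i}h(x_i,y_i)x_i\|$. All but $O(n^{1-\theta/2})$ of the exponents exceed $n^{\theta/2}/\eta$. The covariance of the sum therefore has trace $o(n)$ and norm $O(n^{1-\theta/2})$. By (P2a), this term is $o(\eta\sqrt n)$ almost surely. Altogether, almost surely,
$$\Big\|\sum_{k<t}P^k\zeta\Big\|=o\Big(\frac{\tau+n^{2\theta}}{\sqrt n}\Big). \tag{20}$$

**Sufficiency in Theorem 3.1(2).** Fix $a>0$ and put $k=\lceil a/\gamma\rceil$. Eventually $k\le t$, so
$$\|P^tw^\dagger\|\le\|P^kw^\dagger\|\le\|e^{-aT}w^\dagger\|+\|(P^k-Q^{nk})w^\dagger\| .$$
By Lemma A.8, the last term is $\prec\sqrt\eta$ if $k=1$, and $\prec k\eta\sqrt n\le2a/\sqrt n$ otherwise. Since $w^\dagger\perp\ker T$, letting $a\to\infty$ shows that $P^tw^\dagger\to0$ almost surely. Together with (20), this proves convergence. ∎

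**Proof of Theorem 3.3.** The source condition gives $w^\dagger=T^{r-1/2}w'$ for some $w'\perp\ker T$. By dominated convergence,
$$\|Q^{nk}w^\dagger\|\le\|e^{-\gamma kT}w^\dagger\|=o(k^{1/2-r}).$$
Telescoping and Lemma A.8(1) give
$$\|(P^t-Q^{nt})w^\dagger\|\le\|P-Q^n\|\sum_{k<t}\|Q^{nk}w^\dagger\|\prec n^{-1/2}\,t^{1-\min\{r-1/2,\,1/2\}} .$$
Since $t$ grows as a power of $n$, this is $o(t/\sqrt n)$ almost surely. Apply (20) with $2\theta=1/(2r+1)$, and note that
$$t^{1/2-r}\asymp t/\sqrt n\asymp n^{-(r-1/2)/(2r+1)}. \qquad∎$$

### A.7 Proof of STEP 6: necessity

**Condition (C1).** Let $x$ be a fixed unit vector and $y=1$. Then $\|\hat w_n-w^\dagger\|=(1-\eta)^{nt}$, and the excess risk is its square. Neither tends to zero along a subsequence on which $\tau$ is bounded.

**Condition (C2) and the condition $\tau=O(\sqrt n)$.** Let $n_j\ge8^j$ be any increasing sequence. Let $s_j$ and $\tau_j$ be the values of $s$ and $\tau$ at $n_j$, and put
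$$d_j=\lfloor2^{-j-1}n_j\rfloor,\qquad a_j^2=\min\{1,1/s_j\}.$$
Take orthonormal vectors $e_{j,l}$, for $j\ge1$ and $l\le d_j$. Give mass $1/n_j$ to each of the two inputs $e_{j,l}$ and $a_je_{j,l}$, regarded as separate outcomes, and put the remaining mass at $x=0$. Let $y$ be an independent random sign. Then $g=0$ and $w^\dagger=0$.

The coordinates of the iteration evolve separately. Call $l$ *isolated* if, among the first $n_j$ points, the outcome $a_je_{j,l}$ occurs exactly once and the outcome $e_{j,l}$ does not occur. This has probability $(1-2/n_j)^{n_j-1}\ge1/10$. So, with probability at least $1/20$, at least $d_j/20$ indices are isolated. For each of them,
$$|\langle\hat w_{n_j},e_{j,l}\rangle|=\frac{1-(1-\eta a_j^2)^t}{a_j}\ge\frac{s_ja_j}2 .$$
On this event,
$$\|S\hat w_{n_j}\|^2\ge c2^{-j}\min\{s_j^2,s_j\},\qquad\|\hat w_{n_j}\|^2\ge c2^{-j}\min\{\tau_j^2/n_j,\tau_j\}.$$

If (C2) fails, choose $n_j$ with $s_j\ge2^j$. If $\tau/\sqrt n$ is unbounded, choose $n_j$ with $\tau_j^2\ge2^jn_j$. In each case the corresponding error does not tend to zero, even in probability.

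**Condition (C3).** Let the schedule be regular. We may assume (C2), and we suppose that $\eta^2\tau$ is unbounded. Choose $N_j\ge8^j$ such that $\eta^2\tau\ge8^j$ at $n=N_j$, and let $a_j$ be the value of $\tau^{-1/2}$ at $N_j$. With orthonormal vectors $e_0,e_1,\dots$, define $\rho$ as follows:

- $(a_je_j,\,1)$ has mass $2^{-j-2}$, for $j\ge1$;
- the *rare point* $((e_j-e_0)/\sqrt2,\,0)$ has mass $1/N_j$, for $j\ge1$;
- $(e_0,\,0)$ has the remaining mass, which is at least $1/2$.

In these coordinates every update is an affine map with nonnegative coefficients. Hence all coordinates stay nonnegative.

Let $A_j$ be the event that $(a_je_j,1)$ occurs at least $2^{-j-3}N_j$ times among the first $N_j$ points, and that the $j$-th rare point first occurs at some $n\in\,]N_j,2N_j]$. Then $\mathbb P(A_j)\to e^{-1}(1-e^{-1})$. So, with positive probability, infinitely many $A_j$ occur.

On $A_j$, consider this sample size $n$. The rare point is visited once per epoch, in the last position. Each visit preserves at least the fraction $1-\eta/2\ge e^{-\eta}$ of the $j$-th coordinate. By regularity and (C2), just before the final update that coordinate is at least
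$$e^{-\eta t}\,\frac{1-\exp(-\eta t\,a_j^2\,2^{-j-3}N_j)}{a_j}\ge\frac{c\,2^{-j}}{a_j}.$$
The final update transfers the fraction $\eta/2$ of it to the coordinate $e_0$. Using regularity once more,
$$\langle\hat w_n,e_0\rangle\ge c2^{-j}\eta/a_j\ge c2^{j/2},\qquad\mathcal E(\hat w_n)\ge\tfrac12\langle\hat w_n,e_0\rangle^2\ge c2^j .$$
Thus the risk is unbounded with positive probability. This completes the proof of Theorem 3.1. ∎
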